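# Baum–Welch Without Separation: Guarantees for Any Number of States and Any Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Balakrishnan and Wainwright proved that the Baum–Welch algorithm converges locally for a symmetric two-state hidden Markov model with Gaussian outputs. Their proof needs a mean separation that is large and that grows as the chain mixes more slowly. We remove this requirement and allow any number of states, with unknown means and an unknown, possibly non-reversible, transition matrix. Whenever the means are distinct and the transition probabilities are positive, the sample Baum–Welch operator is a contraction near the true parameter once the sample size is linear in the dimension $d$. Its fixed point has error $O(\sqrt{d/n})$, with no logarithmic factor. The basin and the contraction factor are governed by the signal-to-noise ratio accumulated over one sojourn of the chain, so they remain stable when the signal in a single observation vanishes and the chain slows down accordingly. When the accumulated ratio exceeds a constant, the basin extends to one eighth of the separation and contains a spectral initializer.

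## 1 Introduction

Hidden Markov models (HMMs) describe time series that move between a few unobserved regimes. They are usually fitted by the Baum–Welch algorithm [3], an instance of EM [8]. The maximum likelihood estimate (MLE) has a well-developed asymptotic theory [4, 9]. The likelihood is not concave, however, so this theory does not say what the algorithm returns from a given starting point on a finite sample.

An HMM is most useful when one observation says little about the hidden state, but the state persists long enough for evidence to accumulate. Existing finite-sample guarantees for Gaussian outputs cover the opposite situation, in which one observation nearly reveals the state and persistence enters only as a penalty. Our aim is a guarantee that needs no such separation and that benefits from persistence.

### 1.1 Related work and our contributions

The closest work is that of Yang, Balakrishnan and Wainwright [22], which extends the framework of [2] to dependent data. Their general theorems assume a reversible chain and a first-order stability condition, and give geometric convergence to a small ball around the true parameter. They verify stability for two states with means $\pm\mu^*$ when $\|\mu^*\|_2$ is large. The resulting error is of order $\sqrt{d\log^6 n/n}$, and convergence to a single point is not asserted. Related guarantees exist for cloned HMMs [7] and for a local variant of the algorithm [1].

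For independent data, EM has been analyzed without separation for two symmetric components [20, 21]. The analyses for $s$ components in [5, 16, 18] assume separation, of order $\sqrt{\log s}$ in [16, 18]. For the symmetric two-state HMM with flip probability $p$, Zhang and Weinberger [23] and Karagulyan and Ndaoud [14] locate the onset of the rate $\sqrt{d/n}$ at $\|\mu^*\|_2^2\asymp p$. Kaddouri and Ndaoud [12] find the corresponding threshold for recovering the labels. These three papers use spectral and segmentation procedures rather than Baum–Welch.

Our first result (Theorem 1) proves contraction, with no stability assumption, for every Gaussian output HMM with distinct means and positive transitions. Our second result (Theorem 2) gives a large basin once the squared separation exceeds a constant multiple of the switching probability. In the setting of [22] it retains their initialization radius, removes all logarithmic factors, and gives a unique limit. We also show how to initialize the algorithm, and when its limit is the MLE.

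Several of our tools are borrowed:

- The passage from strong concavity and gradient stability to contraction follows [2, 22]. The role of the posterior variance goes back to [8, 17].
- Bounding likelihood ratios by tests is a classical device, used for HMMs in [9].
- Averaging observations over a fraction of the mixing time is taken from [23].
- Fractional moments and transfer matrices over pairs of paths come from the analysis of trellis decoding [19].

What we add is control of the posterior variance that is uniform in the parameter, the dimension and the mixing time.

Section 2 describes the model and the updates. Section 3 states the theorems, and Section 4 gives their consequences. Section 5 contains the proofs, with technical lemmas deferred to the appendices.

## 2 Background and problem set-up

### 2.1 HMM notation and assumptions

Let $Z_0,\dots,Z_n$ be a Markov chain on $s\ge2$ states, with transition matrix $A^*$ and an arbitrary initial law. We observe
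$$X_t=\mu^*_{Z_t}+\xi_t,\qquad t=1,\dots,n,$$
where the $\xi_t\sim\mathcal N(0,I_d)$ are independent of each other and of the chain. Any known common covariance reduces to this case.

We assume that for some $q\in(0,1]$, $K\ge s$ and $\Delta>0$,
$$\min_{j,k}A^*_{jk}\ge \frac qK,\qquad \max_j\,(1-A^*_{jj})\le q,\qquad \Delta\le\|\mu^*_j-\mu^*_k\|_2\le K\Delta\quad(j\ne k).\tag{1}$$
Every model with positive transitions and distinct means satisfies (1) for some $(q,K,\Delta)$. We think of $1/q$ as the length of a sojourn and of $K$ as a condition number. For a failure probability $\delta\in(0,1)$, set
$$R=\Delta^2/q,\qquad N=nq,\qquad d_\delta=d+\log(1/\delta).$$
Thus $R$ is the *signal-to-noise ratio per sojourn*, and $N$ is the effective sample size.

Let $\mathcal A$ be the convex set of stochastic matrices with $A_{jk}\ge q/(2K)$ and $1-A_{jj}\le2q$ for all $j,k$. For $A\in\mathcal A$, every diagonal entry is at least $1/(4K+1)$. By the balance equations, so is every stationary probability. The stationary law $\nu$ of $A^*$ satisfies $\nu_j\ge1/(K+1)$.

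*A simple example.* The model of [22] has two states, means $\pm\mu^*$, and flip probability $A^*_{12}=A^*_{21}=p^*$. To include such ties, we let $\theta=(\mu_1,\dots,\mu_s,A)$ range over a known affine space $\mathcal L$ that contains $\theta^*$ and in which $A$ has unit row sums. The model is *unconstrained* if there is no other restriction.

### 2.2 Baum–Welch updates

Let $p_\theta(z,X)$ be the complete likelihood, computed with $z_0$ uniform, and let $\ell(\theta)=\log\sum_zp_\theta(z,X)$. We write $\langle\cdot\rangle_\theta$ and $\operatorname{var}_\theta$ for the mean and variance under the posterior $p_\theta(z\mid X)$. A subscript $*$ stands for $\theta^*$.

The algorithm iterates $\theta^{t+1}=M(\theta^t)$, where
$$M(\theta)=\arg\max_{\theta'\in\mathcal L}Q(\theta'\mid\theta),\qquad Q(\theta'\mid\theta)=\langle\log p_{\theta'}(z,X)\rangle_\theta .$$
The maximum is over parameters with a positive transition matrix, on which $Q(\cdot\mid\theta)$ is strictly concave. In the unconstrained model the update is
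$$\mu_j^+=\frac{\sum_t\langle \mathbf 1\{z_t=j\}\rangle_\theta X_t}{\sum_t\langle \mathbf 1\{z_t=j\}\rangle_\theta},\qquad A^+_{jk}=\frac{\sum_t\langle \mathbf 1\{z_{t-1}=j,z_t=k\}\rangle_\theta}{\sum_t\langle \mathbf 1\{z_{t-1}=j\}\rangle_\theta}.$$
We use no sample splitting, truncation or projection.

A direction $v=(u_1,\dots,u_s,a)$ parallel to $\mathcal L$ is measured in the complete-data information norm
$$\|v\|^2=\sum_j\nu_j\|u_j\|_2^2+\sum_{j,k}\nu_j\frac{a_{jk}^2}{A^*_{jk}}.$$
We put $\mathbb B(\rho)=\{\theta\in\mathcal L:\|\theta-\theta^*\|\le\rho\sqrt q\}$.

## 3 Main results

### 3.1 Convergence without separation

In our first theorem, $R_0$ is an arbitrary positive number.

**Theorem 1.** *For every $K$ and $R_0>0$ there are constants $\rho>0$, $\kappa<1$ and $C$, depending only on $(K,R_0)$, with the following property. Suppose that (1) holds, that $R\ge R_0$, and that $nq\ge C(1+R)d_\delta$. Then, with probability at least $1-\delta$:*

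*(a) The operator $M$ maps $\mathbb B(\rho)$ into itself and is $\kappa$-Lipschitz there. Its fixed point $\hat\theta$ is the unique maximizer of $\ell$ on $\mathbb B(\rho)$.*

*(b) Simultaneously for all $\theta^0\in\mathbb B(\rho)$ and $t\ge0$,*
$$\|\theta^t-\hat\theta\|\le\kappa^t\|\theta^0-\hat\theta\|,\qquad\|\hat\theta-\theta^*\|\le C\sqrt{d_\delta/n}.\tag{2}$$

No rank condition is placed on $A^*$ or on the means, in contrast with spectral methods such as [10]. In particular, $s$ may exceed $d$. The constants do not change when $q\to0$ and $\Delta\to0$ with $\Delta^2\ge R_0q$.

### 3.2 A large basin of attraction

The radius $\rho$ in Theorem 1 may be small. When $R$ is large, it can be replaced by the explicit set
$$\Omega=\Big\{\theta\in\mathcal L:\ \max_j\|\mu_j-\mu_j^*\|_2\le\Delta/8,\ A\in\mathcal A\Big\}.$$

**Theorem 2.** *There are universal constants $c_1,c_2,c_3>0$ with the following property. Suppose that (1) holds, that $R\ge K^{c_1}$, and that $nq\ge K^{c_1}R\,d_\delta$. Then, with probability at least $1-\delta$, the likelihood has a unique maximizer $\hat\theta$ on $\Omega$, and (2) holds simultaneously for all $\theta^0\in\Omega$ with $C=K^{c_2}$ and*
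$$\kappa=K^{c_2}\Big(R^{-c_3}e^{-c_3\Delta^2}+\sqrt{\frac{R\,d_\delta}{nq}}\Big)\le\frac12 .$$

The condition on $R$ reads $\Delta^2\ge K^{c_1}q$, so it becomes weaker as the chain slows down. Taken together, the theorems show that for all $R\ge R_0$ the basin contains every $\theta\in\mathcal L$ with $\|\mu_j-\mu_j^*\|_2\le c\Delta$ and $|A_{jk}-A^*_{jk}|\le cq$, where $c=c(K,R_0)>0$.

## 4 Concrete consequences

### 4.1 The two-state Gaussian output HMM

For the example of Section 2.1 we have $\Delta=2\|\mu^*\|_2$. Applying Theorem 2 with $(q,K)=(1,2/(1-b))$ and with $(q,K)=(p^*,2)$ gives the two cases below.

**Corollary 1.** *Suppose that one of the following holds.*

*(a) Both $p^*$ and $p^0$ lie in $[\frac{1-b}2,\frac{1+b}2]$ for some $b<1$, $\|\mu^*\|_2^2\ge C$, and $n\ge C\|\mu^*\|_2^2d_\delta$, where $C=C(b)$.*

*(b) We have $p^*\le\frac12$, $p^0\in[p^*/4,\min(2p^*,\frac12)]$, $\|\mu^*\|_2^2\ge Cp^*$, and $n\ge C\|\mu^*\|_2^2d_\delta/(p^*)^2$, where $C$ is universal.*

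*Then, with probability at least $1-\delta$, all runs with $\|\mu^0-\mu^*\|_2\le\|\mu^*\|_2/4$ converge at rate $2^{-t}$ to the same point $(\hat\mu,\hat p)$, and*
$$\|\hat\mu-\mu^*\|_2^2+\frac{(\hat p-p^*)^2}{p^*(1-p^*)}\le C\,\frac{d_\delta}n .$$

**Remarks.** Case (a) is the setting of Corollary 2 in the arXiv version of [22]. The error bound there has the additional factor $\|\mu^*\|_2(1+\|\mu^*\|_2^2)\log^2n\,\log(n/\delta)$. The rate $\sqrt{d/n}$ cannot be improved even if the states are observed.

Case (b) reaches the statistical threshold. For $2\le d\le np^*$ and $(p^*d/n)^{1/4}\le\|\mu^*\|_2\le\sqrt{p^*}$, the minimax risk is at least of order $\sqrt{d/(nR\log n)}$ [23, Theorem 2]. Thus, up to that logarithm, no estimator attains the rate $\sqrt{d/n}$ as $R\to0$.

### 4.2 Global optimality and initialization

With one logarithmic factor in the sample size, the limit is the MLE.

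**Corollary 2.** *Consider the unconstrained model with $R\in[R_0,R_1]$. Suppose that $nq\ge C(d\log n+\log(1/\delta))$, where $C=C(K,R_0,R_1)$. Then, with probability at least $1-\delta$, the point $\hat\theta$ of Theorem 1 and its relabelings are the only maximizers of $\ell$ over $(\mathbb R^d)^s\times\mathcal A$.*

When $(q,K)$ are known, a starting point can be computed by combining block averaging [23] with spectral clustering [15]:

1. Average the data over consecutive stretches of length $h=\lceil\alpha/q\rceil$, where $\alpha=cK^{-3}$ for a small universal $c$.
2. Take the best rank-$s$ approximation of the matrix whose rows are these averages.
3. Let $\mu^0_1,\dots,\mu^0_s$ be the centers returned on its rows by a polynomial-time constant-factor approximation to $s$-means [13]. Set $A^0_{jk}=q/s$ for $j\ne k$.

**Corollary 3.** *In the unconstrained model, under the conditions of Theorem 2 with $c_1$ large enough, a relabeling of this $\theta^0$ lies in $\Omega$ with probability at least $1-\delta$. Hence, with probability at least $1-2\delta$, $O(\log n)$ Baum–Welch steps on the same data reach error $2K^{c_2}\sqrt{d_\delta/n}$, up to relabeling.*

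## 5 Proofs

Constants may change from line to line. In Sections 5.2 and 5.4 and in Appendix B, $C$ and $c$ may depend on $(K,R_0,R_1)$. Elsewhere, $C$ is at most a universal power of $K$, and $c>0$ is universal.

Any initial law is at most $s$ times the uniform law, so we may assume that $Z_0$ is uniform. This reduction, and union bounds over a fixed number of events, only multiply $d_\delta$ by a constant $C$.

### 5.1 Preliminaries

An *additive statistic* is a function of the path of the form
$$F(z)=\sum_{t=1}^n\big\{u_{z_t}^\top(X_t-\mu^*_{z_t})+w(z_{t-1},z_t)\big\}.$$
We identify $F$ with its coefficients $(u,w)$, and write $F_B$ for the sum over $t\in B$. Define
$$|F|=\max\Big\{\max_j\frac{\|u_j\|_2}{\sqrt q},\ \max_{j\ne k}|w(j,k)|,\ \max_j\frac{|w(j,j)|}q\Big\},\qquad \operatorname{av}(F)=n\sum_{j,k}\nu_jA^*_{jk}w(j,k).$$
Then $|\operatorname{av}(F)|\le2N|F|$. For directions we write $|v|=\|v\|/\sqrt q$.

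Put $e_j=\mu_j-\mu^*_j$. The function $F_\theta=\log(p_\theta/p_{\theta^*})$ is additive, with $u_j=e_j$ and $w(j,k)=\log(A_{jk}/A^*_{jk})-\frac12\|e_k\|_2^2$. For $v=(u,a)$, its derivatives are also additive:

- $S_{\theta,v}=\partial_vF_\theta$ has coefficients $u_j$ and $w(j,k)=a_{jk}/A_{jk}-u_k^\top e_k$.
- $J_{\theta,v}=-\partial_v^2F_\theta$ has coefficients $0$ and $w(j,k)=a_{jk}^2/A_{jk}^2+\|u_k\|_2^2$.

If $|v|=1$, then $\|u_j\|_2\le C\sqrt q$ and $|a_{jk}|\le Cq$, where the diagonal case uses that the rows of $a$ sum to zero. Hence there is $\rho_0=1/C$ such that every $\theta\in\mathbb B(r)$ with $r\le\rho_0$ has $A\in\mathcal A$ and satisfies, for $|v|=1$,
$$|F_\theta|+|S_{\theta,v}-S_{*,v}|+|J_{\theta,v}-J_{*,v}|\le Cr,\qquad |S_{\theta,v}|+|J_{\theta,v}|\le C.\tag{3}$$
Moreover, $\operatorname{av}(S_{*,v})=0$ and $\operatorname{av}(J_{*,v})=N$.

**Proposition 1.** *Let $\rho\le\rho_0$. Suppose that for all $\theta,\theta'\in\mathbb B(\rho)$ and $|v|=1$,*
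$$\langle J_{\theta',v}\rangle_\theta\ge\lambda N,\qquad\operatorname{var}_\theta(S_{\theta',v})\le LN,\qquad|\langle S_{*,v}\rangle_*|\le gN,$$
*where $g<(\lambda-L)\rho$. Then $M$ maps $\mathbb B(\rho)$ into itself and is $(L/\lambda)$-Lipschitz there. Its fixed point $\hat\theta$ is the unique maximizer of $\ell$ on $\mathbb B(\rho)$, and $|\hat\theta-\theta^*|\le g/(\lambda-L)$.*

*Proof.* Let $\tilde M(\theta)$ maximize $Q(\cdot\mid\theta)$ over $\mathbb B(\rho)$, where this function is $\lambda N$-strongly concave. Put $\theta_i'=\tilde M(\theta_i)$, and let $v$ be the unit direction of $\theta_1'-\theta_2'$. Strong concavity and the two optimality conditions give
$$\lambda N|\theta_1'-\theta_2'|\le\langle S_{\theta_2',v}\rangle_{\theta_1}-\langle S_{\theta_2',v}\rangle_{\theta_2}.$$
Along the segment from $\theta_2$ to $\theta_1$, the derivative of $\langle S_{\theta'_2,v}\rangle_\theta$ is $\operatorname{cov}_\theta(S_{\theta_2',v},S_{\theta,\theta_1-\theta_2})$. By Cauchy–Schwarz, the right side is at most $LN|\theta_1-\theta_2|$.

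Strong concavity also gives $|\tilde M(\theta^*)-\theta^*|\le g/\lambda$. Therefore
$$|\tilde M(\theta)-\theta^*|\le(L|\theta-\theta^*|+g)/\lambda<\rho.$$
The maximizer is interior, so $\tilde M=M$ by concavity, and the bound on $\hat\theta$ follows. Finally, $\ell(M(\theta))>\ell(\theta)$ unless $M(\theta)=\theta$, so $\hat\theta$ is the only maximizer of $\ell$. ∎

The next two lemmas are proved in Appendix A.

**Lemma 1.** *Consider a law on paths proportional to $\prod_tA(z_{t-1},z_t)h_t(z_t)$, where $h_t>0$ and $q/C\le A(j,k)\le C$. Partition $\{1,\dots,n\}$ into consecutive intervals $B_i$ of length at least $1/(Cq)$. Let $Y_i,Y_i',Y_i''$ depend only on the pairs $(z_{t-1},z_t)$ with $t\in B_i$. Then, with $\operatorname{cum}$ denoting the third joint cumulant,*
$$\operatorname{var}\Big(\sum_iY_i\Big)\le C\sum_i\langle Y_i^2\rangle,\qquad|\operatorname{cum}(Y_i,Y_j',Y_k'')|\le Ce^{-\operatorname{diam}\{i,j,k\}/C}\|Y_i\|_{L^3}\|Y_j'\|_{L^3}\|Y''_k\|_{L^3}.$$

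**Lemma 2.** *If $N\ge d_\delta$, then with probability at least $1-\delta$, every additive $F$ satisfies*
$$|F(Z)-\operatorname{av}(F)|+|\langle F\rangle_*-\operatorname{av}(F)|\le C|F|\sqrt{Nd_\delta}.$$

In particular, we may take $g=C\sqrt{d_\delta/N}$ in Proposition 1. Since $\sqrt q\,g=C\sqrt{d_\delta/n}$, this yields the error bound in (2).

### 5.2 Proof of Theorem 1

For $R\ge K^{c_1}$, the hypotheses of Proposition 1 are verified in Section 5.3. They pass to any smaller ball once the constant in the sample size is increased. We may therefore assume that $R$ lies in a fixed interval $[R_0,R_1]$.

The idea is that the Hessian of $\ell$ is nearly constant close to $\theta^*$. If $\ell$ drops quadratically on one small sphere, that Hessian must be negative definite. The two ingredients are proved in Appendix B. For additive $H$, the subscript $H$ refers to the posterior at $\theta^*$ tilted by $e^H$. The choice $H=F_\theta$ gives the posterior at $\theta$.

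**Lemma 3.** *For each $\epsilon\in(0,1)$ there are $r_\epsilon>0$ and $C_\epsilon$ such that, if $N\ge C_\epsilon d_\delta$, then with probability at least $1-\delta$,*
$$\operatorname{var}_H(F)\le CN,\qquad|\operatorname{var}_H(F)-\operatorname{var}_*(F)|\le\epsilon N$$
*for all $|F|\le1$ and $|H|\le r_\epsilon$. The constant $C$ does not depend on $\epsilon$.*

**Lemma 4.** *There are $c_*\in(0,\frac14)$ and $C$ with the following property. Let $C/N\le r\le1$. Let $\theta\in(\mathbb R^d)^s\times\mathcal A$ be such that $|\theta'-\theta^*|\ge r$ for every relabeling $\theta'$ of $\theta$. Then*
$$\mathbb P\big[\ell(\theta)-\ell(\theta^*)\ge-c_*r^2N\big]\le2e^{-c_*r^2N}.$$

Fix $\epsilon$, to be chosen below. Take $r\le\min(\epsilon,\rho_0)$ so small that $|F_\theta|\le r_\epsilon$ on $\mathbb B(r)$, and that nontrivial relabelings of points of $\mathbb B(r)$ are at distance at least $r$ from $\theta^*$. Take $N/d_\delta$ large in terms of $(\epsilon,r)$, and in particular at least $(\epsilon r)^{-2}$.

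Let $\theta,\theta'\in\mathbb B(r)$ and $|v|=1$. By Lemma 3,
$$|\langle F\rangle_\theta-\langle F\rangle_*|\le\int_0^1|\operatorname{cov}_{xF_\theta}(F,F_\theta)|\,dx\le CrN|F|.$$
Together with (3) and Lemmas 2 and 3, this gives
$$|\langle J_{\theta',v}\rangle_\theta-N|\le C\epsilon N,\qquad|\operatorname{var}_\theta(S_{\theta',v})-\operatorname{var}_*(S_{*,v})|\le C\epsilon N.\tag{4}$$

The unit directions have an $\epsilon$-net with at most $(3/\epsilon)^{sd+s^2}$ points. By Lemma 4 and a union bound, with probability at least $1-\delta$ every $v$ in the net satisfies
$$\ell(\theta^*+rv)-\ell(\theta^*)\le-c_*r^2N.$$
By Taylor's theorem, for some $\theta\in\mathbb B(r)$ the left side equals
$$r\langle S_{*,v}\rangle_*+\tfrac12r^2\big\{\operatorname{var}_\theta(S_{\theta,v})-\langle J_{\theta,v}\rangle_\theta\big\}.$$
The first term is at most $C\epsilon r^2N$ in absolute value, by Lemma 2. Hence (4) yields
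$$\operatorname{var}_*(S_{*,v})\le(1-2c_*+C\epsilon)N.$$
The map $v\mapsto\operatorname{var}_*(S_{*,v})^{1/2}$ is a seminorm bounded by $C\sqrt N|v|$, so this bound extends to all unit $v$.

Neither $C$ nor $c_*$ depends on $\epsilon$ or $r$. For small enough $\epsilon$, (4) therefore shows that Proposition 1 applies with $\rho=r$, $\lambda=1-c_*/2$ and $L=1-c_*$. ∎

### 5.3 Proof of Theorem 2

When $R$ is large, a posterior path follows the hidden path closely, although it cannot locate the switches exactly. The following lemma, proved in Appendix C, makes this precise. Let
$$\omega=R^{-c}e^{-c\Delta^2}+Rd_\delta/N.$$

**Lemma 5.** *Under the conditions of Theorem 2, there are a partition of $\{1,\dots,n\}$ into intervals $B$ of length at least $1/(Cq)$ and a path $\bar Z$ determined by $Z$ such that, with probability at least $1-\delta$,*
$$\sum_B\big\langle(F_B(z)-F_B(\bar Z))^2\big\rangle_\theta\le C\omega N\qquad\text{for all }\theta\in\Omega\text{ and }|F|\le1.$$

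There are at most $CN$ intervals, so Cauchy–Schwarz gives $|\langle F\rangle_\theta-F(\bar Z)|\le C\sqrt\omega N$. Apply this at $\theta$ and at $\theta^*$, and use Lemmas 1 and 2. For all $\theta\in\Omega$ and $|F|\le1$ we obtain
$$\operatorname{var}_\theta(F)\le C\omega N,\qquad|\langle F\rangle_\theta-\operatorname{av}(F)|\le C\sqrt\omega N.\tag{5}$$

Choose $\rho=1/C$ small enough, so that in particular $\mathbb B(\rho)\subset\Omega$, and then choose $c_1$ large. By (3) and (5),
$$\langle J_{\theta',v}\rangle_\theta\ge N/2\qquad\text{for }\theta\in\Omega,\ \theta'\in\mathbb B(\rho),\ |v|=1.$$
Thus Proposition 1 applies with $\lambda=1/2$ and $L=C\omega$.

Now let $\theta\in\Omega$ be arbitrary. By (5), $|\langle S_{*,v}\rangle_\theta|\le C\sqrt\omega N$. By strong concavity, the maximizer of $Q(\cdot\mid\theta)$ over $\mathbb B(\rho)$ lies within $C\sqrt\omega<\rho/2$ of $\theta^*$, and hence equals $M(\theta)$. So $M$ maps all of $\Omega$ into $\mathbb B(\rho/2)$, and $\hat\theta$ is the unique maximizer of $\ell$ on $\Omega$.

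If $\theta^0\notin\mathbb B(\rho)$, then $|\theta^0-\hat\theta|\ge\rho/2$, whereas $|\theta^1-\hat\theta|\le C\sqrt\omega$. Every step, including the first, therefore multiplies the distance to $\hat\theta$ by at most $C\sqrt\omega$. ∎

### 5.4 Proof of Corollary 2

Projecting a mean onto the convex hull of the data increases $\ell$ strictly, unless the mean already lies in the hull. With probability at least $1-\delta$, the hull lies within $Cn$ of $\mu_1^*$. On that event, $\ell$ is $Cn^2$-Lipschitz in Euclidean norm on the set where $\|\mu_j-\mu_1^*\|_2\le Cn$ and $A\in\mathcal A$.

Consider the points of this set that have no relabeling in $\mathbb B(\rho)$. They have an $n^{-3}$-net of size $e^{Cd\log n}$. By Lemma 4 with $r=\rho$ and a union bound, all of them satisfy $\ell(\theta)<\ell(\theta^*)$ with probability at least $1-\delta$. Theorem 1(a) completes the proof. ∎

### 5.5 Proof of Corollary 3

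In this proof $C$ is universal. There are $m=\lfloor n/h\rfloor\ge N/4$ stretches. Let the rows of $Y$ be the averages of $\mu^*_{Z_t}$ over the stretches, and let the rows of $Y_0$ be its first values in them. The following hold with probability at least $1-\delta$.

- The noise matrix has independent $\mathcal N(0,1/h)$ entries, so its squared operator norm is at most $Cm/h$. Since $Y$ has rank at most $s$, the rank-$s$ approximation $\hat Y$ satisfies $\|\hat Y-Y\|_F^2\le Csm/h$.
- Given the past, a stretch contains a switch with probability at most $(h-1)q\le\alpha$. Hence at most $2\alpha m$ stretches do, and $\|Y-Y_0\|_F^2\le2\alpha mK^2\Delta^2$.
- By Lemma 2, each state is visited at least $n/(2K)$ times. Hence each $\mu_j^*$ occurs in at least $m/(4K)$ rows of $Y_0$.

The optimal $s$-means cost of $\hat Y$ is at most $\|\hat Y-Y_0\|_F^2$. The returned centers therefore have cost at most $C\|\hat Y-Y_0\|_F^2$ on $Y_0$. It follows that each $\mu^*_j$ has a center within squared distance
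$$CK\big(s/(\alpha R)+\alpha K^2\big)\Delta^2\le(\Delta/8)^2.$$
These $s$ centers are distinct. Theorem 2 is uniform over $\Omega$, so it applies to this data-dependent start. ∎

## 6 Discussion

For Gaussian outputs, local convergence of Baum–Welch at the parametric rate needs neither separation, symmetry, reversibility nor fast mixing. The relevant quantity is the signal accumulated over a sojourn.

Some limitations remain. The guarantees are local, and they assume a known covariance and positive transitions. The constants of Theorem 1 are not polynomial in $K$ or $1/R_0$. Those of Theorem 2 are polynomial in $K$, whereas a separation of order $\sqrt{\log s}$ suffices for independent data [16, 18]. We have not determined whether the factor $R$ in the sample size is needed for convergence.

## Appendix A. Mixing and concentration

### A.1 Proof of Lemma 1

As is standard [6], the law is that of a Markov chain with kernels $A(j,k)\tilde h_t(k)/\sum_lA(j,l)\tilde h_t(l)$, for some $\tilde h_t>0$. Each row dominates $q/C$ times a probability vector that does not depend on $j$. The $\varphi$-mixing coefficient across $l$ steps is therefore at most $e^{-ql/C}$.

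Ibragimov's inequality [11] states that $|\operatorname{cov}(U,V)|\le2\varphi^{1/p}\|U\|_{L^p}\|V\|_{L^{p'}}$ for conjugate exponents, where $U$ depends on the past and $V$ on the future. The case $p=2$ gives the variance bound. For the cumulant, center the three variables, split their product at the larger gap between indices, and take $p=3$ or $p=3/2$. ∎

### A.2 Proof of Lemma 2

Fix $|F|\le1$. Given $Z$, the sum $\sum_tu_{Z_t}^\top\xi_t$ is a centered Gaussian with variance at most $N$.

Put $f(j)=\sum_kA^*_{jk}w(j,k)$, so that $|f|\le2q$, and put $\psi=\sum_{t\ge0}(A^*)^t(f-\nu f)$. The matrix $A^*$ contracts oscillations by the factor $1-q/K$, so $|\psi|\le4K$. The variables
$$w(Z_{t-1},Z_t)-\nu f+\psi(Z_t)-\psi(Z_{t-1})$$
are martingale differences. They are bounded by $C$, and by $3q$ when $Z_t=Z_{t-1}$, so their conditional variances are at most $Cq$. Consequently,
$$\mathbb Ee^{x(F(Z)-\operatorname{av}(F))}\le e^{Cx^2N+C|x|}\qquad\text{for }|x|\le1/C.$$
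Since $\langle F\rangle_*=\mathbb E[F(Z)\mid X]$, Jensen's inequality gives the same bound for $\langle F\rangle_*$. Apply Chernoff's bound with $|x|=C^{-1}\sqrt{d_\delta/N}$ on a $\frac12$-net of $\{|F|\le1\}$ with at most $5^{sd+s^2}$ points, and use linearity in $F$. ∎

## Appendix B. Technical details for Theorem 1

Here and in Appendix C we use the following consequence of the volume bound for nets of the sphere.

**(H)** For $\eta\in(0,1)$, the unit ball of $\mathbb R^d$ lies in the convex hull of at most $(1+2/\eta)^d$ points of norm $1/(1-\eta)$.

A convex function on a product of balls is thus controlled by its values at $e^{Cd}$ points.

### B.1 Proof of Lemma 3

Partition $\{1,\dots,n\}$ into at most $N$ intervals $B$ with lengths in $[1/q,4/q]$.

**A bound on the noise.** Let $\mathbb E'$ average over an independent chain $Z'$ with matrix $A^*$, started uniformly just before $B$. For $U=(u_1,\dots,u_s)$, define
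$$a_B(U)=\log\mathbb E'\cosh\Big(\sum_{t\in B}u_{Z'_t}^\top\xi_t\Big).$$
These functions are nonnegative, convex in $U$, and independent across $B$.

Let $\mathcal U=\{U:\max_j\|u_j\|_2\le C_1\sqrt q\}$, where $C_1$ is a large constant. For $U\in2\mathcal U$ and $p\ge1$, Jensen's inequality gives $\mathbb Ee^{pa_B(U)}\le2e^{Cp^2}$. So $a_B(U)$ has Gaussian tails, and for $\Lambda\ge0$,
$$\mathbb E\exp\{c(a_B(U)-\Lambda)_+^2\}\le1+Ce^{-c\Lambda^2}.$$
By Markov's inequality and (H) with $\eta=\frac12$, with probability at least $1-\delta$,
$$\sup_{U\in\mathcal U}\sum_B(a_B(U)-\Lambda)_+^2\le C(Ne^{-c\Lambda^2}+d_\delta).\tag{6}$$
We use (6) at level $0$ and at one level $\Lambda\ge1$, chosen below.

**Posterior moments.** Fix $|F|\le1$, $0<|H|\le1$ and $x\in[0,1]$. Condition on the states just before $B$ and at its end. The law $\langle\cdot\rangle_{xH}$ on $B$ is then a bridge of $Z'$ tilted by $e^{G+xH_B}$, where
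$$G(z)=\sum_{t\in B}\big\{(\mu^*_{z_t}-\mu^*_1)^\top(X_t-\mu_1^*)-\tfrac12\|\mu^*_{z_t}-\mu_1^*\|_2^2\big\}.$$
By Jensen's inequality, the conditional mean of $e^{\pm F_B}$ is at most
$$\mathbb E'_{\rm bridge}\big[e^{G+xH_B\pm F_B}\big]\ \mathbb E'_{\rm bridge}\big[e^{-G-xH_B}\big].$$

Since $R\le R_1$, each exponent has the form $\sum_tu_{z_t}^\top\xi_t$ plus a remainder. Here $\|u_j\|_2\le C\sqrt q$, the $u_j$ are affine in $x$, and the remainder is at most $C(1+\text{number of switches})$. Under $\mathbb E'$, each fixed exponential moment of the number of switches is bounded by a constant.

Each pair of endpoints has probability at least $c$ under $\mathbb E'$. This is immediate for $q>\frac12$. For $q\le\frac12$ it follows by iterating $\mathbb P[Z'_{t+1}=k]\ge q/K+(1-2q)\mathbb P[Z_t'=k]$.

By Cauchy–Schwarz, each bridge expectation is therefore at most $Ce^{a_B(2U)/2}$, where $U$ is its vector of noise coefficients. By convexity, it suffices to consider the vectors at $x=0$ and $x=1$. The same argument applies with $H/|H|$ in place of $F$. We obtain twelve points $U_i\in\mathcal U$, independent of $B$ and $x$, such that under $\langle\cdot\rangle_{xH}$,
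$$\|F_B\|_{L^3}\le C\alpha_B,\qquad\|H_B\|_{L^3}\le C|H|\alpha_B,\qquad\text{where }\alpha_B=1+\sum_{i=1}^{12}a_B(U_i).$$

**Conclusion.** By (6),
$$\sum_B\alpha_B^2\le CN,\qquad\sum_B\alpha_B^2\mathbf 1\{\alpha_B>25\Lambda\}\le C(Ne^{-c\Lambda^2}+d_\delta).$$
Let $F'$ be the sum of those $F_B$ with $\alpha_B\le25\Lambda$. Lemma 1 gives $\operatorname{var}_{xH}(F)\le CN$, as well as
$$\operatorname{var}_{xH}(F-F')\le C(Ne^{-c\Lambda^2}+d_\delta),\qquad\Big|\frac d{dx}\operatorname{var}_{xH}(F')\Big|=|\operatorname{cum}_{xH}(F',F',H)|\le C\Lambda^2|H|N.$$
It follows that
$$|\operatorname{var}_H(F)-\operatorname{var}_*(F)|\le CN\big\{(e^{-c\Lambda^2}+d_\delta/N)^{1/2}+\Lambda^2|H|\big\}.$$
Choose $\Lambda$ and $C_\epsilon$ large, and then $r_\epsilon$ small. ∎

### B.2 Proof of Lemma 4

We construct a bounded function of $O(1/q)$ consecutive observations whose stationary means under $\theta$ and $\theta^*$ differ by at least $cr$.

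**Removing the noise.** Let $h=\lceil\eta/q\rceil$ and $L=\lceil1/(8q)\rceil$, where $\eta\le\frac18$ is a small constant. Let $\bar Y_t$ and $\bar X_t$ be the averages of $\mu_{Z_i}$ and of $X_i$ over $t\le i<t+h$.

Let $\phi(y,y')$ be a real trigonometric polynomial whose coefficients have absolute sum at most one and whose frequencies $(\zeta,\zeta')$ have norm at most $C/\Delta$. Multiply each coefficient by $\exp\{(\|\zeta\|_2^2+\|\zeta'\|_2^2)/(2h)\}$, and call the result $\tilde\phi$. Under every parameter,
$$\mathbb E\tilde\phi(\bar X_0,\bar X_L)=\mathbb E\phi(\bar Y_0,\bar Y_L),\qquad|\tilde\phi|\le e^{C/(\eta R_0)}.$$
It therefore suffices to find such a $\phi$ for which the stationary means of $\phi(\bar Y_0,\bar Y_L)$ differ by $cr$.

For a point $x$ and a finite set $P$ not containing it, put
$$f_{x,P}(y)=\prod_{x'\in P}\sin^2\frac{\pi\,(y-x')^\top(x-x')}{2\|x-x'\|_2^2}.$$
This function takes values in $[0,1]$, equals one at $x$, and vanishes on $P$. Its gradient is zero at all these points. Its frequencies have norm at most $\pi|P|/\operatorname{dist}(x,P)$. Let $r_1<\frac12$ be a second small constant.

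**Distant means.** Suppose that some $\mu_j^*$ is farther than $r_1\Delta$ from every $\mu_k$. Take $\phi(y,y')=f_{\mu^*_j,\{\mu_1,\dots,\mu_s\}}(y)$. Its mean is at most $2\eta$ under $\theta$ and at least $\nu_j-\eta$ under $\theta^*$. For small $\eta$, the gap is at least $c$.

**Nearby means.** Otherwise, relabel $\theta$ so that $\bar e=\max_j\|e_j\|_2/\Delta\le r_1$. Let $\nu'$ be the stationary law of $A$. Using the maximum absolute row sum norm for matrices, set
$$D=\bar e+\|\nu'-\nu\|_\infty+\|A-A^*\|_\infty/q.$$
Then $D\ge c|\theta-\theta^*|\ge cr$.

Let $f_j=f_{\mu_j^*,\{\mu_k^*:k\ne j\}}$ and $g_j(y)=f_j(y)\sin(\hat e_j^\top(y-\mu_j^*)/\Delta)$, where $\hat e_j$ is a unit vector along $e_j$. Let $\Gamma$ be the largest gap between the stationary means as $\phi$ ranges over the functions $g_j(y)$, $f_j(y)$ and $f_j(y)f_k(y')$. The constants in the rest of this case do not depend on $\eta$ or $r_1$.

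If $(\bar Y_0,\bar Y_L)$ is replaced by $(\mu_{Z_0},\mu_{Z_L})$, Taylor's theorem shows that the three gaps are, up to $C\bar e^2$,
$$\nu_j'\|e_j\|_2/\Delta,\qquad\nu_j'-\nu_j,\qquad\nu_j'(A^L)_{jk}-\nu_j((A^*)^L)_{jk}.\tag{7}$$

The replacement error $\psi=\phi(\bar Y_0,\bar Y_L)-\phi(\mu_{Z_0},\mu_{Z_L})$ vanishes unless one of the two stretches contains a switch. Interpolate the means, the initial law and the transition matrix linearly between the two models. Along this segment:

- such a switch has probability at most $4\eta$;
- $|\psi|\le2$, and the derivative of $\psi$ is at most $C\bar e$ in absolute value;
- the score of the hidden path has second moment at most $CD^2$, since it is an initial term bounded by $CD$ plus $O(1/q)$ martingale differences of variance at most $CqD^2$.

By Cauchy–Schwarz, $\mathbb E\psi$ changes by at most $C\sqrt\eta D$. So each quantity in (7) is at most $\Gamma+C(\sqrt\eta+r_1)D$ in absolute value.

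Next,
$$A^L-(A^*)^L=\sum_{i=0}^{L-1}A^i(A-A^*)(A^*)^{L-1-i}.$$
Each summand differs from $A-A^*$ by at most $4q(L-1)\|A-A^*\|_\infty\le\frac12\|A-A^*\|_\infty$. Hence $\|A^L-(A^*)^L\|_\infty\ge\|A-A^*\|_\infty/(16q)$.

Combining these bounds gives $D\le C\Gamma+C(\sqrt\eta+r_1)D$. For small $\eta$ and $r_1$, we conclude that $\Gamma\ge cr$.

**The test.** Sum $\tilde\phi$ over consecutive disjoint windows of length $L+h$. The number of windows is of order $N$. Under either parameter, the hidden chain contracts total variation by a factor $1-c$ per window. Hence the mean of the sum is within $C$ of its stationary value, and its Doob martingale over the windows has increments bounded by $C$.

Since $rN\ge C$, Azuma's inequality gives a test of $\theta^*$ against $\theta$ whose two error probabilities are at most $e^{-2c_*r^2N}$. By a change of measure,
$$\mathbb P\big[\ell(\theta)-\ell(\theta^*)\ge-c_*r^2N\big]\le\mathbb P_{\theta^*}[\text{reject}]+e^{c_*r^2N}\,\mathbb P_\theta[\text{accept}]\le2e^{-c_*r^2N}.\qquad∎$$

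## Appendix C. Technical details for Theorem 2

We prove Lemma 5. Throughout, $R$ exceeds a large universal power of $K$.

### C.1 Scales and notation

Set
$$\tau=\max\{1,\lfloor(K\Delta)^{-2}\rfloor\},\quad\varepsilon=q\tau,\quad\beta=\tfrac16\log(1/\varepsilon),\quad\gamma=e^{-\tau\Delta^2/200},\quad c_0=\tfrac1{500}.$$
Then $\tau\Delta^2\ge1/(2K^2)$ and $1/(2K^2R)\le\varepsilon\le1$. If $\tau>1$, then also $\tau K^2\Delta^2\le1$ and $\varepsilon\le1/R$. It follows that
$$0\le\beta\le\log R,\qquad\log(1/\varepsilon)+\Delta^2\ge\log R.\tag{8}$$

Split $\{1,\dots,n\}$ into *cells* of length $\tau$, merging any remainder into the last cell. Group the cells into *blocks* $B$ of between $m$ and $2m$ cells. Here $m=\lceil1/(C_0\varepsilon)\rceil$, and $C_0\ge1$ is fixed in C.2. Block lengths lie in $[1/(C_0q),8/q]$. Let $\bar Z_0=Z_0$, and on each cell let $\bar Z$ equal the value of $Z$ at the end of that cell.

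Fix a block $B$. Its *window* $W$ is the union of $B$ and the adjacent blocks. Denote the cell endpoints of $W$ by $t_0<\dots<t_k$, so that $W=(t_0,t_k]$, $|W|\le24/q$ and $2m\le k\le6m\le CR$. Let $\mathbb E_0$ and $\mathbb P_0$ be conditional on the chain and the noise up to time $t_0$.

Given a path $z$, define the *reference path* $y$ on $[t_0,t_k]$ to equal $z_{t_0}$ at $t_0$, to equal $z_{t_k}$ on the last cell, and to equal $\bar Z$ elsewhere. Write $\operatorname{sw}(\cdot)$ for the number of switches in $W$. For $F=(u,w)$ with $|F|\le1$, set
$$D=\Delta^2\,\#\{t\in W:z_t\ne y_t\},\qquad\Upsilon=\sqrt R\sum_{t\in B}(u_{z_t}-u_{y_t})^\top\xi_t,$$
$$T=\beta\{\operatorname{sw}(z)-\operatorname{sw}(y)\}+c_0(D+|\Upsilon|).$$

### C.2 An exponential moment

**Lemma 6.** *There is a log-convex function $\Xi(\mu,u)$, determined by $(Z_t,\xi_t)_{t\in W}$, such that $\langle e^T\rangle_\theta\le\Xi(\mu,u)$ for all $\theta=(\mu,A)\in\Omega$. For each fixed $(\mu,u)$ with $\|e_j\|_2\le\Delta/7$ and $\|u_j\|_2\le2\sqrt q$,*
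$$\mathbb E_0\,\Xi^{3/5}\le C,\qquad(\mathbb E_0\,\Xi^p)^{1/p}\le e^{CR(\log R+p)}\quad(p\ge1).\tag{9}$$

*Proof.* **Construction.** Define
$$G_t(j,i)=\tfrac12\mathbf 1\{j\ne i\}\big(\|X_t-\mu_i\|_2^2-\|X_t-\mu_j\|_2^2+\|e_j\|_2^2\big),$$
$$P_t(j,i)=c_0\Delta^2\mathbf 1\{j\ne i\}\pm c_0\sqrt R\,\mathbf 1\{t\in B\}(u_j-u_i)^\top\xi_t.$$
The function $G_t(j,i)$ dominates the log-ratio of the emission densities of $j$ and $i$. The added term $\|e_j\|_2^2$ makes it convex in $\mu$.

For a cell $I$ and states $i,i'$, call a path across $I$ from $i$ to $i'$ *direct* if it has exactly $\mathbf 1\{i\ne i'\}$ switches. Let $\bar G_t(j)$ be the average of $G_t(j,y'_t)$ over the direct paths $y'$. Define
$$\Pi_I(i,j;i',j')=(1+C\varepsilon)(C\varepsilon^{-5/6})^{\mathbf 1\{i\ne i'\}}\sum_{z:\,j\to j'}(2q\varepsilon^{-1/6})^{\operatorname{sw}(z)}\exp\sum_{t\in I}\{\bar G_t(z_t)+P_t(z_t,i')\},$$
where the sum is over paths across $I$. Finally, let
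$$\Xi=\sum_\pm\ \sum_{j_0,\dots,j_k}\ \prod_{l=1}^k\Pi_{I_l}(i_{l-1},j_{l-1};i_l,j_l),$$
where $I_l=(t_{l-1},t_l]$, $i_0=j_0$, $i_k=j_k$, and $i_l=Z_{t_l}$ otherwise. As a sum of log-convex functions, $\Xi$ is log-convex.

To see that $\langle e^T\rangle_\theta\le\Xi$, condition the posterior on $(z_{t_0},z_{t_k})$. In its normalizing constant, keep only the paths that agree with $y$ at every $t_l$ and are direct in every cell. This lower bound factorizes over the cells.

- If $i=i'$, the direct path has transition probability at least $(1+C\varepsilon)^{-1}$.
- If $i\ne i'$, there are $|I|$ direct paths, each with transition probability at least $q/C$. By the AM–GM inequality, their total weight is at least $\varepsilon/C$ times the geometric mean of their emission weights.

In the numerator, bound the transition probability of $z$ by $(2q)^{\operatorname{sw}(z)}$, and use $e^\beta=\varepsilon^{-1/6}$. The resulting ratio is at most $\Xi$.

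**High moments.** Given $Z$, each exponent in $\Pi_I$ is Gaussian, with mean and variance at most a universal multiple of $|I|K^2\Delta^2$. So $\Xi$ is a weighted sum of exponentials of Gaussians whose means and variances are at most $CR$. The total weight is at most $(C/\varepsilon)^k\le e^{CR\log R}$. Minkowski's inequality gives the second bound in (9).

**One observation.** Suppose that $Z_t=i\ne j$. Put $x=\mu_j^*-\mu_i^*$ and $a=\|x\|_2^2+2x^\top e_j\ge\frac57\|x\|_2^2$. Then
$$G_t(j,i)=(x+e_j-e_i)^\top\xi_t-\tfrac a2+\tfrac12\|e_i\|_2^2.$$
Hence $G_t(j,i)+P_t(j,i)$ has mean at most $-\frac a2+(\frac1{98}+c_0)\|x\|_2^2$ and variance at most $a+(\frac{18}{49}+11c_0)\|x\|_2^2$. The mean plus $\frac3{10}$ times the variance is at most $-\|x\|_2^2/100$. Therefore
$$\mathbb E\big[e^{\frac35(G_t(j,i)+P_t(j,i))}\mid Z\big]\le e^{-\Delta^2/200}.\tag{10}$$

**One cell.** We claim two bounds. If $i'=j'$, or if $i'$ is the value of $Z$ at the end of $I$, then
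$$\mathbb E[\Pi_I(i,j;i',j')^{3/5}\mid Z]\le C\gamma^{\mathbf 1\{i'\ne j'\}}\varepsilon^{(\mathbf 1\{j\ne j'\}-\mathbf 1\{i\ne i'\})/2}.\tag{11}$$
If $Z\equiv i$ on $I$, then
$$\mathbb E[\Pi_I(i,j;i,j)^{3/5}\mid Z]\le(1+C\varepsilon)\gamma^{\mathbf 1\{i\ne j\}}.\tag{12}$$

When $\tau=1$, the sum in $\Pi_I$ has one term and $q=\varepsilon$. Both bounds then follow from (10), because $\frac35\cdot\frac56=\frac12$.

When $\tau>1$, we have $\gamma\ge\frac12$, and each exponential in $\Pi_I$ has mean at most $C$. For $r\le2$, the paths with at least $r$ switches have total weight at most $C\varepsilon^{5r/6}$. By Jensen's inequality, their contribution has $\frac35$-moment at most $C\varepsilon^{r/2}$. This proves (11). For (12), apply (10) to the constant path, use $r=2$ for the other paths, and use subadditivity of $x^{3/5}$.

**The whole window.** By subadditivity, $\Xi^{3/5}$ is at most the sum obtained by replacing each $\Pi_I$ by $\Pi_I^{3/5}$. Given the past, $Z$ switches within a cell with probability at most $2\varepsilon$. Averaging (11) and (12) over $Z$, we find that an interior cell multiplies the expected weight by at most
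$$(1+C\varepsilon)\gamma^{\mathbf 1\{i\ne j\}}\ \text{ if }(i',j')=(i,j),\qquad C\gamma^{\mathbf 1\{i'\ne j'\}}\varepsilon^{(\mathbf 1\{i\ne i'\}+\mathbf 1\{j\ne j'\})/2}\ \text{ otherwise}.$$

We also have $\gamma(1+C\sqrt\varepsilon)\le1-1/C$. If $\varepsilon\le R^{-1/2}$, this follows from $\gamma\le e^{-1/(400K^2)}$. Otherwise $\tau=1$ and $\Delta^2=R\varepsilon>\sqrt R$, so $\gamma\le e^{-\sqrt R/200}$.

Let $x_l$ be the total expected weight of the first $l$ cells with $i_l=j_l$. Let $\sqrt\varepsilon\,x_l'$ be the total with $i_l\ne j_l$. By (11), $x_1\le C$ and $x_1'\le C/\varepsilon$. For $2\le l<k$ and a constant $C_2$ that does not depend on $m$,
$$x_l\le(1+C_2\varepsilon)x_{l-1}+C_2\varepsilon x'_{l-1},\qquad x_l'\le C_2x_{l-1}+(1-1/C_2)x'_{l-1}.$$
Thus $x_l+C_2^2\varepsilon x_l'$ grows by a factor of at most $1+C_0\varepsilon$ per cell, where we now fix $C_0=C_2+C_2^3$. Since $(1+C_0\varepsilon)^{6m}\le C$, we get $x_l\le C$ for all $l<k$.

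Using $k\ge2m$ and $1/\varepsilon\le C_0m$, we then get
$$x'_{k-1}\le C+Cm(1-1/C_2)^{2m-2}\le C.$$
Applying (11) to the last cell gives $\mathbb E_0\Xi^{3/5}\le C(x_{k-1}+x'_{k-1})\le C$. ∎

### C.3 From $T$ to the error of a block

Let $\chi$ be the sum, over $j\ne j'$, of the absolute differences between the numbers of $j\to j'$ switches of $z$ and of $y$ in $B$. A mismatch between $z$ and $y$ changes the noiseless part of an emission term by at most $2K\Delta\sqrt q$. It changes the diagonal transition terms by at most $4q$. Hence
$$\mathcal E:=|F_B(z)-F_B(y)|\le\chi+C(D+|\Upsilon|)/\sqrt R.\tag{13}$$
Counting affected edges also gives $|\operatorname{sw}(z)-\operatorname{sw}(y)|\le2D/\Delta^2$ and $\chi\le4D/\Delta^2$.

**Case I: $\Delta^2\ge(4/c_0)\log R$.** Put $b=c_0\Delta^2/4$ and $\Gamma=0$. By (8), $T\ge\frac{c_0}2(D+|\Upsilon|)$. If $z=y$ on $W$, then $\mathcal E=0$. Otherwise $T\ge2b$. In both cases,
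$$\mathcal E\le C(T-b)_+/\log R.\tag{14}$$

**Case II: $\Delta^2<(4/c_0)\log R$.** Put $b=\frac{c_0}4\log R$ and $l_0=\sqrt R/\Delta^2\ge\tau$. If $\operatorname{sw}(z)>\operatorname{sw}(y)$, then (8) gives
$$T\ge(\beta+c_0\Delta^2/2)\{\operatorname{sw}(z)-\operatorname{sw}(y)\}\ge2b\{\operatorname{sw}(z)-\operatorname{sw}(y)\}.\tag{15}$$
It follows that, for every $z$,
$$\chi\le\operatorname{sw}(z)+\operatorname{sw}(y)\le\frac{(T-b)_+}b+2\operatorname{sw}(y),\qquad c_0(D+|\Upsilon|)\le T+\beta\operatorname{sw}(y).\tag{16}$$

Call the switch times of $Z$ in $W$ and the endpoints of the blocks of $W$ *marks*. Call $W$ *regular* if $\operatorname{sw}(Z)\le\log R$ and the marks are pairwise at least $12l_0$ apart.

Each step switches with conditional probability at most $q$, so $\mathbb E_0e^{\operatorname{sw}(Z)}\le C$. Moreover $ql_0=R^{-1/2}$, and every block is longer than $12l_0$. A union bound gives
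$$\mathbb P_0[W\text{ is irregular}]\le CR^{-1/2}.$$
Put $\Gamma=(\operatorname{sw}(\bar Z)+2)\mathbf 1\{W\text{ is irregular}\}$, and note that $\operatorname{sw}(y)\le\operatorname{sw}(\bar Z)+2\le\operatorname{sw}(Z)+2$.

We claim that $\chi=0$ if $W$ is regular and $T<2b$. In that case $\operatorname{sw}(z)\le\operatorname{sw}(y)$ by (15), and $D\le C\log^2R<\sqrt R$ by (16). So $z$ and $y$ differ at fewer than $l_0$ times. In the middle third between each pair of consecutive marks, choose a time at which they agree. Add $t_0$ and $t_k$ to these times.

Between consecutive chosen times, $y$ switches at most once, and $z$ switches at least as often as $y$. Since $\operatorname{sw}(z)\le\operatorname{sw}(y)$, the two paths have the same number and types of switches in each such interval. An interval that straddles a block endpoint contains no switch of $y$, and hence none of $z$. This proves the claim.

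Combining the claim with (13) and (16) gives
$$\mathcal E\le C\Big\{\frac{(T-b)_+}{\log R}+\mathbf 1\{T\ge2b\}\log R+\Gamma+\frac{\log^2R}{\sqrt R}\Big\}.\tag{17}$$
In both cases, $b\ge c(\log R+\Delta^2)$.

### C.4 Summing over blocks

The function $\Psi=\log(1+e^{-b}\Xi)$ is nonnegative and convex in $(\mu,u)$. By Lemma 6, the posterior probability of $\{T-b\ge x\}$ is at most $\min\{1,(e^\Psi-1)e^{-x}\}$. Hence
$$\langle(T-b)_+^2\rangle_\theta\le\Psi^2+4\Psi,\qquad\langle\mathbf 1\{T\ge2b\}\rangle_\theta\le2\Psi.$$
By (14) and (17),
$$\langle\mathcal E^2\rangle_\theta\le C(V_B+e^{-cb}),\qquad\text{where }V_B=\frac{\Psi^2}{\log^2R}+\Psi\log^2R+\Gamma^2.$$
The function $V_B$ is convex in $(\mu,u)$ and does not depend on $(A,w)$.

Fix $(\mu,u)$ as in Lemma 6. The first bound in (9) gives $\mathbb E_0e^{3\Psi/5}\le1+Ce^{-3b/5}$. In Case II, Cauchy–Schwarz gives $\mathbb E_0\Gamma^4\le CR^{-1/4}$. Therefore
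$$\mathbb E_0V_B^2\le Ce^{-cb}.$$

The second bound in (9) gives $\mathbb P_0[\Psi>x]\le e^{-x^2/(CR)}$ for $x\ge x_0:=CR\log R$. Let $R'=CR$, with this constant sufficiently large. Then:

- On $\{\Psi\le x_0\}$, we have $4(V_B-\Gamma^2)/R'\le3\Psi/5$.
- On $\{\Psi>x_0\}$, the same quantity is at most $8\Psi^2/R'$, which the Gaussian tail bound controls.
- Since $\Gamma\le k+2\le CR$, we have $4\Gamma^2/R'\le\Gamma$. Also $\mathbb E_0e^\Gamma\le C$.

By Cauchy–Schwarz, $\mathbb E_0e^{2V_B/R'}\le C$. Using $e^x\le1+xe^x$ and Cauchy–Schwarz once more,
$$\mathbb E_0e^{V_B/R'}\le1+Ce^{-cb}/R'.$$

Blocks whose indices agree modulo three have disjoint windows. Successive conditioning and Markov's inequality therefore give
$$\sum_BV_B\le CNe^{-cb}+3R'x$$
with probability at least $1-3e^{-x}$.

By (H) with $\eta=\frac18$, the set $\{\|e_j\|_2\le\Delta/8,\ \|u_j\|_2\le\sqrt q\text{ for all }j\}$ lies in the convex hull of at most $17^{2sd}$ points to which Lemma 6 applies. Take $x=Cd_\delta$, apply a union bound over these points, and use convexity. With probability at least $1-\delta$, for all $\theta\in\Omega$ and $|F|\le1$,
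$$\sum_B\langle\mathcal E^2\rangle_\theta\le C(Ne^{-cb}+Rd_\delta)\le C\omega N.$$

It remains to replace $y$ by $\bar Z$. We have $F_B(y)=F_B(\bar Z)$ except in the first and last blocks. In those two blocks the difference is at most $C\sqrt R+2\sqrt q\,\|\sum_{t\in I}\xi_t\|_2$, where $I$ is the final cell. With probability at least $1-\delta$, its square is at most $C(R+d_\delta)\le C\omega N$. This proves Lemma 5. ∎
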